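# An Approximation Scheme for the Stochastic 0-1 Min-Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the stochastic 0-1 min-knapsack problem, items with known costs and independent random sizes are inserted one at a time until their total size reaches a given demand or no item is left. The size of an item is revealed on insertion, and the expected cost is to be minimized. The best ratio previously known is 2. For arbitrary, explicitly listed distributions on the nonnegative integers, we give a polynomial-time approximation scheme with respect to the optimal adaptive policy. The demand is not relaxed. Our policy is randomized, and it inserts the items in batches whose expected number is bounded in terms of the accuracy alone.

## 1 Introduction

For the deterministic 0-1 min-knapsack problem, Csirik, Frenk, Labbé and Zhang [5] proved that a greedy heuristic of Gens and Levner has worst-case ratio 2. They then showed that enumerating a few items lowers the ratio to 3/2, and pointed out that this leads to an approximation scheme. When the sizes are random, only the first of these two steps has been taken. This paper takes the second.

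The *stochastic min-knapsack problem* has $n$ items and a positive integer demand $M$. Item $i$ has a positive rational cost $c_i$ and a random nonnegative integer size $a_i$. The sizes are independent, and the input lists the possible values of each size with their rational probabilities. A *policy* inserts items one at a time, and each choice may depend on the sizes seen so far. Writing $x_i=1$ if item $i$ is inserted and $x_i=0$ otherwise, we look for a policy that solves

$$
\begin{array}{rl}
\text{minimize} & \mathbb E\sum_{i=1}^n c_ix_i\\[2pt]
\text{s.t.} & \sum_{i=1}^n a_ix_i\ge M\ \text{ or }\ x_1=\dots=x_n=1,\ \text{ for every outcome.}
\end{array}
$$

We denote the optimal value by $OPT$. The problem is NP-hard, since it contains the deterministic one.

Deshpande, Hellerstein and Kletenik [7] gave a 2-approximation by an adaptive dual greedy algorithm, and we know of no better ratio in the literature. Jiang, Li, Liu and Singla [11] obtained a constant ratio with a fixed insertion order. There is a fully polynomial scheme if every item has unlimited copies [12], and a polynomial scheme for the related non-adaptive evaluation of $k$-of-$n$ functions with unit costs [15]. For the adaptive max-knapsack problem, the schemes of [3,14] enlarge the capacity by a factor $1+\varepsilon$. De [6] avoids this for a non-adaptive version and special classes of distributions. Limited adaptivity is studied in [1,2].

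The main obstacle is already visible in [5], where the greedy ratio stays 2 even if all sizes are small compared with $M$. The last unit of demand may cost as much as all the others together, so the sizes cannot be rounded on the scale of $M$. Moreover, an optimal policy may react to every fluctuation of the total size.

In this paper we give, for every fixed $\varepsilon>0$, a randomized polynomial-time policy with expected cost at most $(1+\varepsilon)OPT$. It inserts sets of items (*batches*) and pays for each of them in full. The expected number of batches is bounded by a function of $\varepsilon$. The proof has two new ingredients. First, inserting a cheap set of highly variable items makes a certain slack in the demand almost free, and the other cheap items fluctuate by a bounded amount relative to this slack. Second, a policy with few batches can imitate an arbitrary policy by using the noise of earlier items in place of noise it has not yet seen.

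The remaining ingredients adapt known ideas. Critical scales appear in [11], anti-concentration in [6], and block policies and Poisson approximation in [3,14]. Rounding a basic solution of a linear program follows [10]. Our final reduction combines geometric phases, as in [8,11], with a random shift, as in [16].

## 2 The Scheme

For a set $T$ of items we write $c(T)=\sum_{i\in T}c_i$, and similarly for other quantities indexed by items.

We first treat a *capped problem*, given by a set $U$ of items, a positive integer demand $r$ and a cap $B$. Scale the costs so that $B=1$. A policy may now stop at any time. If it stops with inserted set $S$ and unmet demand $y$, its *loss* is

$$
\ell(S,y)=\begin{cases}\min\{c(S),1\}& \text{if } y\le 0,\\ 1&\text{if } y>0.\end{cases}
$$

Let $OPT_{cap}$ be the least expected loss.

Fix $\delta\le 1/6$ with $1/\delta$ an integer. Put $L=8C_0^2/\delta^3$, where $C_0$ is the absolute integer constant in (4) below. Let $R$ be the integer of Lemma 2, which is polynomial in $1/\delta$. The other constants are

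$$
\gamma=\frac\delta R,\quad h=\frac4\gamma,\quad \rho=\Big(\frac{\gamma}{12}\Big)^3,\quad \kappa=\frac{\rho}{6L},\quad D=\frac{2L}{\kappa^2\rho}+5,\quad \Delta=(D+2)h^R,\quad \beta=\frac{\rho\kappa^4}{2L^2\Delta}.
$$

All of them depend on $\delta$ only.

The *Kolmogorov distance* of two distributions is the maximum difference of their distribution functions. A *quantile list* for a random variable is a list of $h$ numbers whose uniform distribution is within Kolmogorov distance $\gamma/2$ of it.

A quantile list for $a(T)$ can be computed in polynomial time (compare [13]). Add the items one by one, and after each addition replace the distribution by the uniform distribution on $4n/\gamma$ equally spaced quantiles. Finally reduce to $h$ quantiles. Convolution does not increase the Kolmogorov distance, so the error is at most $\gamma/4+1/h=\gamma/2$.

**Algorithm $CAP$**

**Step 1.** Let $a_i'$ be an independent copy of $a_i$, and define

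$$
d_i(\theta)=\mathbb E\min\{(a_i-a_i')^2/\theta^2,\,1\},\qquad
P(\theta)=\{i\in U: c_i\le\delta,\ d_i(\theta)>Lc_i/2\}.
$$

These sets shrink as $\theta$ grows. Let $\theta$ be the least of $\frac12,1,2,4,\dots$ with $c(P(\theta))\le\delta$. If $\theta=\frac12$, put $P=P(\theta)$. Otherwise form $P$ by adding items of $P(\theta/2)$ to $P(\theta)$ until the cost exceeds $\delta$. In both cases $c(P)\le2\delta$.

Put $U'=U\setminus P$ and $y_0=(r-\frac12)/\theta$, and from now on divide all sizes by $\theta$. By integrality, reaching $y_0$ meets the original demand.

**Step 2.** (a) Call $i\in U'$ *light* if $c_i\le\beta$, and *heavy* otherwise. For a light item, let $\mu_i$ be a possible value of $a_i$ that is a median. Say that the item *jumps* if $|a_i-\mu_i|>\kappa$. Let $m_i$ and $s_i$ be the mean and variance of $a_i$ given that it does not jump, and let

$$\nu_i(t)=\Pr[\,i\text{ jumps and }a_i-m_i\le t\,].$$

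For heavy items put $m_i=0$. Write $Z(T)=a(T)-m(T)$.

(b) A *profile* is a triple $(H,s,\varphi)$, where

- $H$ is a set of heavy items with $c(H)\le1$;
- $s\in[0,2L]$ is a multiple of $\rho$;
- $\varphi$ is a nondecreasing right-continuous step function whose values are multiples of $\rho$ in $[0,L/\kappa^2]$. It vanishes near $-\infty$ and increases only at points where some $\nu_i$ does.

A vector $x$ with a coordinate in $[0,1]$ for each light item *fits* the profile if

$$
\sum_i c_ix_i\le1,\qquad s\le\sum_i s_ix_i\le s+\rho,\qquad \varphi(t)\le\sum_i\nu_i(t)x_i\le\varphi(t)+\rho\ \text{ for all }t. \tag{1}
$$

By monotonicity, two inequalities suffice for each interval on which $\varphi$ is constant. Hence (1) is a system of at most $D$ linear inequalities.

A set $T\subseteq U'$ *matches* the profile if its heavy items form $H$ and some fitting vector equals 1 on the light items of $T$ and has at most $\Delta$ other nonzero coordinates.

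(c) Discard the profiles that no vector fits. For each remaining profile, compute a vertex $x$ of the polytope of fitting vectors. It has at most $D$ fractional coordinates, so $T_0=H\cup\{i:x_i=1\}$ matches the profile. Attach to the profile a quantile list $q_1,\dots,q_h$ for $Z(T_0)$.

**Step 3.** This step constructs a policy $TREE(y)$ on $U'$ for a given real demand $y$.

(a) Take the complete $h$-ary tree of depth $R$. A *labelling* gives each inner node $u$ a profile, with heavy set $H_u$ and quantile list $q_{u,1},\dots,q_{u,h}$. The sets $H_u$ must be disjoint along every path from the root. The labelling also gives each leaf $w$ a *value* $b_w\in\{0,\delta,2\delta,\dots,1\}$. The value of an inner node is the mean of the values of its children.

Write $u<w$ if $u$ is a proper ancestor of $w$. Let $q(w)$ be the sum of the $q_{u,k}$ over all $u<w$, where the path to $w$ passes through the $k$-th child of $u$.

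(b) For each labelling consider the following linear system. It has a variable $z_{i,A}\ge0$ for each light item $i$ and each antichain $A$ of inner nodes, including $A=\emptyset$, with $\sum_Az_{i,A}=1$ for all $i$. Put $x_{i,u}=\sum_{A\ni u}z_{i,A}$. The *side constraints* require that $(x_{i,u})_i$ fits the profile of $u$ for every inner node $u$, and that every leaf $w$ with $b_w<1$ satisfies

$$\sum_{u<w}\Big(c(H_u)+\sum_ic_ix_{i,u}\Big)\le b_w, \tag{2}$$

$$\sum_{u<w}\sum_i m_ix_{i,u}+q(w)+R\gamma\ge y+\tfrac12. \tag{3}$$

Among the labellings with a feasible system, choose one whose root has the least value, and call this value $\mathrm{val}(y)$. Lemma 4 shows that such labellings exist.

(c) Compute a basic feasible solution. There are at most $\Delta$ side constraints, so the set $F$ of items with more than one positive variable has at most $\Delta$ elements. Put

$$T_u=H_u\cup\{i\notin F:x_{i,u}=1\}.$$

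Then $T_u$ matches the profile of $u$. Along any path from the root, the sets $T_u$ are disjoint from one another and from $F$.

(d) The policy $TREE(y)$ inserts $F$ and starts at the root. At an inner node $u$ it inserts $T_u$. It then moves to a child of least value among the children $k$ with $q_{u,k}\le Z(T_u)+\gamma$. It stops if there is no such child or if it reaches a leaf.

**Step 4.** Compute a quantile list $q^0_1,\dots,q^0_h$ for $a(P)$. Apply Step 3 to each $y_k=y_0-q_k^0$, and let $\bar v$ be the mean of the numbers $\mathrm{val}(y_k)$.

If $\bar v>1-7\delta$, insert nothing. Otherwise insert $P$, choose $k$ with least $\mathrm{val}(y_k)$ subject to $q^0_k\le a(P)$, and follow $TREE(y_k)$. Stop if there is no such $k$.

Throughout, stop as soon as the demand is met, and stop rather than insert a batch that would raise the cost above 1. Neither rule increases the loss.

A profile is specified by $s$, at most $1/\beta$ heavy items and at most $L/(\kappa^2\rho)$ breakpoints. The tree has constant size, so there are polynomially many labellings. Step 1 tries polynomially many values of $\theta$. Hence $CAP$ runs in polynomial time for fixed $\delta$.

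## 3 Results

We use three standard tools.

*Esseen's inequality* [9]. There is an absolute constant $C_0$, which we take to be a positive integer, such that for independent $X_i$ with independent copies $X_i'$,

$$
\sup_t\Pr\Big[t\le\sum_iX_i\le t+1\Big]\le C_0\Big(\sum_i\mathbb E\min\{(X_i-X_i')^2,1\}\Big)^{-1/2}. \tag{4}
$$

*Skorokhod's embedding* [4, Theorem 37.6]. Let $W$ be a standard Brownian motion and $N$ a bounded random variable with mean zero. There is a stopping time $\tau$ such that $W(\tau)$ is distributed as $N$, $\mathbb E\tau=\mathbb EN^2$ and $\mathbb E\tau^2\le4\,\mathbb EN^4$.

*The Lévy distance.* If $X,X'$ have distribution functions $\Phi,\Phi'$, then $\lambda(X,X')$ is the infimum of all $\eta>0$ with $\Phi(t-\eta)-\eta\le\Phi'(t)\le\Phi(t+\eta)+\eta$ for all $t$. This metric is subadditive under sums of independent variables. It is at most the Kolmogorov distance, and at most $(\mathbb E(X-X')^2)^{1/3}$ for any coupling.

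Every monotone $f:\mathbb R\to[0,1]$ is a mixture of constants and indicators of half-lines. Hence $|\mathbb Ef(X)-\mathbb Ef(X')|$ is at most the Kolmogorov distance, and for nonincreasing $f$,

$$
\lambda(X,X')\le\gamma\quad\Longrightarrow\quad \mathbb Ef(X+\gamma)\le\mathbb Ef(X')+\gamma. \tag{5}
$$

Let $V(y)$ be the least expected loss with the items of $U'$ and demand $y$. This function is nondecreasing and has values in $[0,1]$. We first show that after $P$ has been inserted, one extra unit of demand is almost free.

**Lemma 1** *We have $\mathbb E\,V(y_0-a(P)+1)\le OPT_{cap}+\delta$.*

**Proof.** Once the sizes in $P$ are known, an optimal policy for $U$ can be simulated while paying only for items of $U'$. Hence

$$\mathbb E\,V(r/\theta-a(P))\le OPT_{cap}.$$

If $\theta=\frac12$, then $y_0+1=r/\theta$ and we are done.

Otherwise $P\subseteq P(\theta/2)$ and $c(P)>\delta$. Since $d_i(\theta)\ge d_i(\theta/2)/4$, we obtain $\sum_{i\in P}d_i(\theta)\ge L\delta/8$. By (4), $a(P)$ lies in any given interval of length 1 with probability at most $\delta$. Writing $V$ as a mixture of constants and indicators of half-lines, we see that adding 1 to its argument raises $\mathbb E\,V(r/\theta-a(P))$ by at most $\delta$. The claim follows because $y_0\le r/\theta$. ∎

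Now let $i\in U'$ have $c_i\le\delta$, and let $\mu_i$ be a median as in Step 2. Then $\Pr[|a_i-\mu_i|>t]\le2\Pr[|a_i-a_i'|>t]$ for all $t\ge0$. As $i\notin P(\theta)$, it follows that

$$\mathbb E\min\{(a_i-\mu_i)^2,1\}\le Lc_i.$$

Define jumps, $m_i$ and $s_i$ as in Step 2, but at any level $\kappa_0\le1$, and suppose that $c_i\le\kappa_0^2/(2L)$. The jump probability $p_i$ is then at most $Lc_i/\kappa_0^2\le\frac12$. So we may write

$$
a_i=(1-J_i)(m_i+N_i)+J_iY_i,
$$

where $J_i,N_i,Y_i$ are independent, $J_i\in\{0,1\}$, $m_i\ge0$, $Y_i\ge0$, and

$$
\mathbb EJ_i=p_i\le\frac{Lc_i}{\kappa_0^2},\qquad \mathbb EN_i=0,\qquad |N_i|\le2\kappa_0,\qquad \mathbb EN_i^2=s_i\le2Lc_i. \tag{6}
$$

To *read $N_i$ from position $t$* means to apply the Skorokhod time $\tau_i$ of $N_i$ to $W(t+\cdot)-W(t)$, take the resulting increment as $N_i$, and move to position $t+\tau_i$. Note that $\mathbb E\tau_i^2\le16\kappa_0^2s_i$.

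Suppose that items are read one after another, that each choice depends only on $W$ up to the current position, and that the sum of their $s_i$ never exceeds $\sigma^2$. By the strong Markov property, each increment has the right conditional distribution. The partial sums of the $\tau_i-s_i$ form a martingale with variance at most $16\kappa_0^2\sigma^2$. Therefore

$$
\Pr\Big[\text{some partial sum of the }\tau_i-s_i\text{ has absolute value}\ge\xi\Big]\le\frac{16\kappa_0^2\sigma^2}{\xi^2}. \tag{7}
$$

The least expected loss with $t$ further batches is given by $G_0=\ell$ and

$$
G_t(S,y)=\min_{T\subseteq U'\setminus S}\mathbb E\,G_{t-1}(S\cup T,\,y-a(T)). \tag{8}
$$

Each $G_t$ is nondecreasing in $y$ and has values in $[0,1]$. If $c(S)\le1$, the minimum is attained with $c(S\cup T)\le1$, since any other choice gives the value 1.

**Lemma 2** *There is an integer $R$, depending only on $\delta$ and polynomial in $1/\delta$, such that for all $y$,*

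$$G_R(\emptyset,y+\tfrac12)\le V(y+1)+4\delta.$$

**Proof.** Put

$$
v=\frac\delta{48},\quad \kappa_0=\frac{\delta v}{128L},\quad K=\frac{L}{\kappa_0^2\delta},\quad \beta_0=\frac{v}{16L(K+1)},\quad R=\frac2{\beta_0}+K+1.
$$

Then $R\le4/\beta_0$. In this proof only, an item is light if $c_i\le\beta_0$, and we use (6) at level $\kappa_0$. For heavy items put $J_i=1$ and $Y_i=a_i$.

Draw the pairs $(J_i,Y_i)$, which we call *marks*, independently of one another and of $W$. To *read item $i$* from a position means the following. If $J_i=1$, its size is $Y_i$ and the position does not move. Otherwise $N_i$ is read and the size is $m_i+N_i$.

*The simulated run.* Let $\pi$ be an optimal deterministic policy for the demand $y+1$. We may assume that its cost never exceeds 1. Run $\pi$ on sizes read consecutively from position 0. This has the distribution of an ordinary run of $\pi$.

We cut the run into stages, each with a *list* of items. If the next item of $\pi$ is heavy, it forms a list by itself. Otherwise we make a *trial*: we continue $\pi$ from the current position as if all further light items had $J_i=0$. The trial ends when the cost of its items reaches $\beta_0$, or when $\pi$ stops or asks for a heavy item. The items of the trial form the list, which costs at most $2\beta_0$.

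The simulated run follows this list up to and including its first item with $J_i=1$, if there is one. In that case the list is *interrupted*. Otherwise the run uses the whole list. Then the next stage begins.

A list that is not interrupted costs at least $\beta_0$, or precedes a heavy list, or is the last one. So there are at most $2/\beta_0+1$ such lists. The number $I$ of interrupted lists is the number of light items that jump in the run. By (6), $\mathbb EI\le L/\kappa_0^2$. If $I\le K$, there are at most $R$ lists.

*The real run.* This run uses the same marks and the same path $W$, but starts reading at position $v$. In round $t=1,\dots,R$ it inserts, as one batch, those items of the $t$-th list that it has not yet inserted. It reads their sizes consecutively from its own current position. It halts for good instead if

- there is no $t$-th list, or
- more than $K$ earlier lists were interrupted, or
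- the trial for the $t$-th list goes beyond the current position of the real run.

Its cost is at most $1+2\beta_0(K+1)\le2$.

Let $\mathcal F_t$ be generated by $W$ up to the real position after round $t$, and by the marks of the items inserted so far. The first $t$ stages of the simulated run use only this information, and a trial looks at no new marks. So the decision to halt and the batch of round $t+1$ are $\mathcal F_t$-measurable. Given $\mathcal F_t$, the sizes in that batch are independent and have their original distributions.

Let $S_t'$ be the set inserted after round $t$, with empty batches after a halt. By (8), $G_{R-t}(S'_t,\,y+\frac12-a(S'_t))$ is a submartingale. Hence $G_R(\emptyset,y+\frac12)$ is at most the expected loss of the real run for the demand $y+\frac12$.

*Exceptional events.* Conditionally on the marks, the positions of both runs are stopping times of $W$. Let $t^*$ be the final position of the simulated run. We exclude four events.

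(a) $I>K$. This has probability at most $\delta$.

(b) In one of the two runs, the distance travelled differs at some stage by $v/8$ or more from the sum of the $s_i$ of the variables $N_i$ read. By (7) with $\sigma^2=4L$, this has probability at most $8192\,\kappa_0^2L/v^2$.

(c) The trial for one of the first $R$ lists travels more than $v/2$. The $s_i$ in a trial sum to at most $4L\beta_0\le v/4$. By (7) with $\xi=v/4$, the probability is at most $R\cdot1024\,\kappa_0^2L\beta_0/v^2\le4096\,\kappa_0^2L/v^2$.

(d) $|W(v)|>\frac14$, or $|W(t^*+t)-W(t^*)|>\frac14$ for some $t\in[0,2v]$. By the maximal inequality, this has probability at most $16v+32v=\delta$.

The bounds in (b) and (c) add up to at most $\delta$. So with probability at least $1-3\delta$ none of the four events occurs. Assume this from now on.

*Comparison.* After each round, the real run has inserted every item used by the simulated run in the corresponding stages. Its other items are leftovers of interrupted lists. They cost at most $2\beta_0K\le\delta$, and their $s_i$ sum to at most $4L\beta_0K\le v/4$. Since (b) does not occur, the real position is ahead of the simulated one by an amount in $[3v/4,\,3v/2]$. Since (c) does not occur, the next trial stays behind the real position. By induction, the real run processes all lists.

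Let $S\subseteq S'$ be the final sets of the simulated and the real run, and let $t'$ be the final real position. Put $\bar a_i=J_iY_i+(1-J_i)m_i\ge0$. The two total sizes are

$$
\bar a(S)+W(t^*)\qquad\text{and}\qquad \bar a(S')+W(t')-W(v).
$$

We have $0\le t'-t^*\le2v$, and (d) does not occur. So the real total is at least the simulated total minus $\frac12$. Thus, whenever $\pi$ reaches $y+1$, the real run reaches $y+\frac12$ at an extra cost of at most $\delta$. Adding $3\delta$ for the exceptional events proves the lemma. ∎

We return to the light items and the level $\kappa$ of Step 2. By (6) and the choice of $\beta$, every set $F$ of at most $\Delta$ light items satisfies

$$
c(F)\le\delta,\qquad s(F)\le\rho,\qquad p(F)\le\rho. \tag{9}
$$

**Lemma 3** *Every set $T\subseteq U'$ with $c(T)\le1$ matches some profile. If $T$ matches a profile and $Q$ is uniformly distributed on the quantile list of that profile, then $\lambda(Z(T),Q)\le\gamma$.*

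**Proof.** For the first claim, round down the sums of the $s_i$ and of the $\nu_i$ over the light items of $T$ to multiples of $\rho$. By (6), the results lie in the permitted ranges.

For the second claim, it suffices to show $\lambda(Z(T),Z(T'))\le\gamma/2$ whenever $T$ and $T'$ match the same profile, and then take $T'=T_0$. The two sets have the same heavy items, so by subadditivity we may assume that there are none. Write $\nu_T=\sum_{i\in T}\nu_i$, regarded as the distribution function of a finite measure. By (1) and (9), both sets cost at most 1, and

$$
|s(T)-s(T')|\le2\rho,\qquad \sup_t|\nu_T(t)-\nu_{T'}(t)|\le2\rho. \tag{10}
$$

We decompose

$$
Z(T)=\sum_{i\in T}N_i+\sum_{i\in T}J_i(Y_i-m_i)-\sum_{i\in T}J_iN_i.
$$

The third sum has second moment $\sum p_is_i\le2L^2\beta/\kappa^2\le\rho$. The first two sums are independent.

Reading the $N_i$ consecutively represents the first sum as $W(\Theta)$ for a stopping time $\Theta$, and

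$$
\mathbb E\big(W(\Theta)-W(s(T))\big)^2=\mathbb E|\Theta-s(T)|\le(32\kappa^2L)^{1/2}\le\rho.
$$

In the second sum, replace each $J_i$ by a Poisson number, with mean $p_i$, of independent copies of $Y_i-m_i$. This changes the distribution by at most $\sum p_i^2\le L^2\beta/\kappa^4\le\rho/2$ in total variation. The result is a compound Poisson variable $\Pi_T$ with intensity $\nu_T$. Taking $\Pi_T$ independent of $W$, we obtain

$$
\lambda\big(Z(T),\,W(s(T))+\Pi_T\big)\le2\rho^{1/3}+\rho/2,
$$

and the same holds for $T'$.

By (10), $\lambda(W(s(T)),W(s(T')))\le(2\rho)^{1/3}$. To compare $\Pi_T$ with $\Pi_{T'}$, let $\Phi_\alpha$ be the compound Poisson distribution function with intensity $(1-\alpha)\nu_T+\alpha\nu_{T'}$. Then

$$
\frac{\partial}{\partial\alpha}\Phi_\alpha(t)=\int\big(\Phi_\alpha(t-z)-\Phi_\alpha(t)\big)\,d(\nu_{T'}-\nu_T)(z).
$$

Both terms in the integrand are nonincreasing functions of $z$ with values in $[0,1]$. By (10), each contributes at most $2\rho$ in absolute value. Hence $\lambda(\Pi_T,\Pi_{T'})\le4\rho$. Altogether,

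$$
\lambda(Z(T),Z(T'))\le4\rho^{1/3}+(2\rho)^{1/3}+5\rho\le6\rho^{1/3}=\gamma/2. \qquad ∎
$$

**Lemma 4** *For all $y$, some labelling has a feasible system, and $\mathrm{val}(y)\le V(y+1)+6\delta$. The expected loss of $TREE(y)$ for the demand $y$ is at most $\mathrm{val}(y)+3\delta$.*

**Proof.** (a) We construct a labelling by assigning a state $(S_u,y_u)$ to every node. The root has state $(\emptyset,y+\frac12)$.

Suppose that $u$ is an inner node with $t$ levels below it. Let $T^*_u$ attain the minimum in (8) for $G_t(S_u,y_u)$, with $c(S_u\cup T_u^*)\le1$. Give $u$ the profile constructed for $T_u^*$ in Lemma 3, and give its $k$-th child the state

$$
\big(S_u\cup T^*_u,\ \ y_u-m(T^*_u)-q_{u,k}-\gamma\big).
$$

Apply Lemma 3 and (5) to the function $z\mapsto G_{t-1}(S_u\cup T_u^*,\,y_u-m(T_u^*)-z)$. They show that the mean of $G_{t-1}$ over the states of the children is at most $G_t(S_u,y_u)+\gamma$.

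For a leaf $w$, let $b_w$ be $\ell(S_w,y_w)$ rounded up to a multiple of $\delta$. The root then has value at most $G_R(\emptyset,y+\frac12)+R\gamma+\delta$. By Lemma 2, this is at most $V(y+1)+6\delta$.

For each light item $i$, the nodes $u$ with $i\in T_u^*$ form an antichain $A$, and we set $z_{i,A}=1$. The resulting vectors fit the profiles. If $b_w<1$, then $c(S_w)\le b_w$ and $y_w\le0$, which are (2) and (3). So the system is feasible.

(b) Now consider the labelling chosen by the algorithm. At a node $u$, let $f(z)$ be the least value of a child $k$ with $q_{u,k}\le z+\gamma$, and let $f(z)=1$ if there is none. This function is nonincreasing, and $f(q_{u,k}-\gamma)$ is at most the value of child $k$.

The variable $Z(T_u)$ is independent of all earlier batches. By Lemma 3 and (5),

$$
\mathbb Ef(Z(T_u))\le\frac1h\sum_{k=1}^hf(q_{u,k}-\gamma)+\gamma,
$$

which is at most the value of $u$ plus $\gamma$. So the expected value of the leaf reached, counted as 1 if no leaf is reached, is at most $\mathrm{val}(y)+R\gamma=\mathrm{val}(y)+\delta$.

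By (9) and Chebyshev's inequality, $a(F)\ge m(F)-\gamma$ except with probability at most $\rho+\rho/\gamma^2\le\delta$. Suppose that this holds and that a leaf $w$ with $b_w<1$ is reached. Since $m_i\ge0$ and $\sum_{u<w}x_{i,u}\le1$, the total size inserted is at least

$$
m(F)-\gamma+\sum_{u<w}m(T_u)+q(w)-R\gamma\ \ge\ \sum_{u<w}\sum_im_ix_{i,u}+q(w)-(R+1)\gamma.
$$

By (3), this is at least $y+\frac12-(2R+1)\gamma$, which is at least $y$ because $(2R+1)\gamma\le3\delta\le\frac12$. By (2) and (9), the cost is at most $b_w+\delta$. Adding the three errors of size $\delta$ gives the bound. ∎

**Lemma 5** *The expected loss of $CAP$ is at most $OPT_{cap}+15\delta$. It uses at most $R+2$ batches and never spends more than the cap. Either it inserts nothing, or it meets the demand with probability at least $\delta$.*

**Proof.** By Lemma 4, the monotonicity of $V$, the accuracy of the quantile list and Lemma 1,

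$$
\bar v\le\frac1h\sum_{k=1}^hV(y_k+1)+6\delta\le\mathbb E\,V(y_0-a(P)+1)+7\delta\le OPT_{cap}+8\delta.
$$

If $\bar v>1-7\delta$, the loss is $1\le OPT_{cap}+15\delta$.

Otherwise, let $f(z)$ be the least $\mathrm{val}(y_k)$ with $q_k^0\le z$, and let $f(z)=1$ if there is none. This function is nonincreasing, so $\mathbb Ef(a(P))\le\bar v+\delta$. If $TREE(y_k)$ reaches $y_k$ and $q^0_k\le a(P)$, then the total size reaches $y_0$. By Lemma 4, the expected loss is therefore at most

$$c(P)+\mathbb Ef(a(P))+3\delta\le\bar v+6\delta.$$

This is at most $OPT_{cap}+14\delta$. It is also at most $1-\delta$, so the demand is met with probability at least $\delta$. The batches are $P$, $F$ and at most $R$ sets $T_u$. ∎

We now use $CAP$ to build a policy $PH$ for the original problem. Put $g=\lceil6/\varepsilon\rceil+2$ and $\delta=1/(15g^{g+1})$, and let $c_{\min}$ be the least cost. Draw $\omega$ uniformly from $\{0,\dots,g-1\}$, and define

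$$B_j=c_{\min}\,g^{\omega+gj},\qquad j=0,1,2,\dots$$

In *phase* $j$, the policy runs $CAP$ on the set $U$ of remaining items, with the unmet demand and the cap $B=\min\{B_j,c(U)\}$. It ends if the demand is met. Otherwise, if $B=c(U)$, it inserts all remaining items as one batch and ends. In all other cases it starts phase $j+1$.

**Theorem** *Let the sizes be independent nonnegative integer random variables with explicitly listed distributions. For every fixed $\varepsilon>0$, the randomized policy $PH$ is feasible and runs in polynomial time. Its expected cost, with every batch paid in full, is at most*

$$(1+\varepsilon)\cdot OPT.$$

*The expected number of its batches is at most $(R+2)/\delta+1$, which depends only on $\varepsilon$.*

**Proof.** The policy ends at the latest in the first phase in which $B_j$ is at least the total cost of all items. So it is feasible and has polynomially many phases.

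Let $j^*$ be the last phase. Let $\ell_j$ be the loss in phase $j$, in the original units of cost, and put $\Lambda=\sum_{j\le j^*}\ell_j$. The actual cost is at most $\Lambda$. Also $\ell_j=B_j$ for $j<j^*$, so

$$\sum_{j<j^*}B_j\le\Lambda. \tag{11}$$

Let $C$ be the cost of a fixed optimal deterministic policy on the same sizes. It is independent of $\omega$, and $C\ge c_{\min}$.

Condition on $\omega$ and on the history $\mathcal H_j$ at the start of phase $j$. The remaining sizes are still independent, with their original distributions. One policy for the capped problem of this phase simulates the optimal policy, using the known sizes of the items already inserted. If the optimal policy meets the demand, the simulation does so at cost at most $C$. If it does not, then $C$ is the cost of all items, so $C\ge B$. In both cases the loss is at most $\min\{C,B_j\}$. By Lemma 5,

$$
\mathbb E[\ell_j\mid\omega,\mathcal H_j]\le\mathbb E[\min\{C,B_j\}\mid\omega,\mathcal H_j]+g^{-g-1}B_j.
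$$

Summing over the phases that are started gives

$$
\mathbb E\Lambda\le\mathbb E\sum_{j\le j^*}\min\{C,B_j\}+g^{-g-1}\,\mathbb E\sum_{j\le j^*}B_j. \tag{12}
$$

By (11), $\sum_{j\le j^*}B_j\le g^g(c_{\min}+\Lambda)$. So the second term in (12) is at most $(OPT+\mathbb E\Lambda)/g$.

In the first sum of (12), the term $j=j^*$ is at most $C$. The terms with $j<j^*$ and $B_j\ge gC$ are at most $B_j/g$ each, so by (11) they total at most $\Lambda/g$. The remaining terms total at most

$$\sum_{j\ge0:\ B_j<gC}\min\{C,B_j\}.$$

Each integer $t\ge0$ has the form $\omega+gj$ for exactly one value of $\omega$. For fixed $C$, the mean of the last expression over $\omega$ is therefore

$$
\frac1g\sum_{t\ge0:\ c_{\min}g^t<gC}\min\{C,\,c_{\min}g^t\}\le\frac{3C}g.
$$

Here at most one term has $c_{\min}g^t\ge C$, and the others form a geometric series with sum at most $2C$. Thus (12) yields

$$
\mathbb E\Lambda\le\Big(1+\frac4g\Big)OPT+\frac2g\,\mathbb E\Lambda,
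$$

and hence

$$
\mathbb E\Lambda\le\frac{g+4}{g-2}\,OPT\le(1+\varepsilon)\,OPT.
$$

Finally, by Lemma 5, every phase in which $CAP$ inserts something is the last one with conditional probability at least $\delta$. The expected number of such phases is at most $1/\delta$. Each uses at most $R+2$ batches, and there is at most one further batch. ∎

The bound on the number of batches cannot hold for every outcome. Let item $i$ have cost $2^i$ and size $M$ or $0$ with equal probability, so that $OPT\le2n$. Consider a deterministic policy that always uses at most $t$ batches. When all sizes are zero, one of its batches has at least $n/t$ items. Suppose that $k$ items precede this batch. The batch is reached with probability at least $2^{-k}$, and by its end an item of cost at least $2^{k+n/t}$ has been inserted. So the expected cost is at least $2^{n/t}$, and by averaging the same holds for randomized policies.

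The scheme is not fully polynomial. Our bound on the exponent of its running time is doubly exponential in $\varepsilon^{-1}\log\varepsilon^{-1}$, and we do not know whether this exponent can be made independent of $\varepsilon$. The proof also relies on the unmet demand being a single number, so it leaves open the problem with several covering constraints.
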